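# Symmetry Suffices: Learning Intersections of Linearly Independent Halfspaces in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning an intersection of $k$ halfspaces in $\mathbb R^d$ from labeled Gaussian examples. Known algorithms are superpolynomial in $k$ or $1/\varepsilon$. We give a proper learner that runs in time $\mathrm{poly}(d,\kappa,1/\varepsilon)$ whenever each unit normal is at distance at least $1/\kappa$ from the span of the others. The thresholds are arbitrary and $k$ may be as large as $d$. In particular, the problem is solvable in polynomial time with high probability after an inverse-polynomial random perturbation of the normals, for every $k\le d$. The learner computes the affine symmetries of the target, which we show can be extracted from moments of degree nine, whatever the value of $k$. The same method (1) recovers the first layer of a threshold network with arbitrary upper layers, provided its units have a nonnegligible mean effect on the output, and (2) learns every two-layer threshold network whose first layer has bounded condition number in polynomial time.

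## 1 Introduction

A single halfspace can be learned by linear programming [6]. Intersections of halfspaces are among the simplest networks with a hidden layer, and they have been studied for over three decades [4, 5, 16, 22]. Basic questions remain even for Gaussian inputs. Can the running time be polynomial in both the number of halfspaces and the accuracy? Linear independence of the hidden weights makes networks with a *linear* output tractable [3, 14]. Does it help when the output is a single bit? Can a first layer be found without knowing what is computed above it?

This paper answers these questions for first layers of linearly independent threshold units. A threshold unit does not change when its pre-activation is multiplied by a positive number. If the weights are linearly independent, each such rescaling is carried out by an affine map of the input that leaves all other pre-activations fixed. The target therefore has one continuous symmetry per unit. Theorems 1 and 2 show that low-degree moments detect these symmetries, and that every solution of the moment equations nearly preserves each hyperplane that has a nonnegligible mean effect. Theorem 3 turns this into an algorithm. The consequences are as follows.

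**Intersections of halfspaces.** Klivans, O'Donnell and Servedio [16] learn this class in time $d^{O(\log k/\varepsilon^2)}$. Vempala [22] obtains $\mathrm{poly}(d,k,1/\varepsilon)+d\cdot\min\{k^{O(\log k/\varepsilon^4)},(k/\varepsilon)^{O(k)}\}$. Diakonikolas, Iakovidis, Kane and Ma [11] recently reached the exponent $O(\log(k/\varepsilon))$, in a model with positive and imperfect unlabeled data. Polynomial bounds were available in special geometries. With orthogonal normals, the positive examples have independent coordinates in a suitable basis, and independent component analysis applies, as it does for uniform samples from parallelepipeds and simplices [12, 1]. Goel and Panigrahy [13] treat high thresholds, where units rarely fire. Theorem 5 gives time $\mathrm{poly}(d,\kappa,1/\varepsilon)$ for all linearly independent normals and all thresholds. To our knowledge, this was open even for constant $\kappa$.

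**Two-layer threshold networks.** Replacing the intersection by a weighted vote gives the committee machine, for which message passing has been analyzed with random weights and a fixed number of hidden units [2]. Theorem 6 gives a polynomial-time learner for arbitrary output weights and thresholds when the first layer has bounded condition number. This includes up to $d/2$ random hidden units.

**Deep networks.** Tensor methods [14, 3] use the fact that each hidden unit contributes a rank-one term to a moment tensor. A nonlinear upper network adds cross terms, which [13] suppresses by assuming high thresholds. Our identities hold exactly for every upper network, so the cross terms need not be small.

**Learning through symmetries.** Recovering a hidden basis from the Lie algebra of a function's symmetries is an idea from equivalence testing of polynomials, due to Kayal [15]. There the function can be queried. Null spaces have also been used to find the symmetries of trained networks [19]. Lasserre and Putinar [17] recover an algebraic boundary from moments by Stokes' formula, using moments whose order grows with the degree of the boundary, here $k$. Our last step is a variant of Jennrich's simultaneous diagonalization [18]. The new ingredient is Theorem 1, which makes a constant order sufficient.

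**Scope.** We require linear independence, and hence $k\le d$. We do not obtain a polynomial-time algorithm for arbitrary polytopes. The exponents in our bounds are large and have not been optimized.

## 2 Mathematical Framework

**Notation.** The input $x\in\mathbb R^d$ is standard Gaussian. We write $\gamma$ for its law and its density, and $\varphi$ for the one-dimensional density. Unit $j\in[k]$ has a weight vector $w_j$ of norm one and a threshold $b_j$. Put
$$\tilde x=(x,1),\qquad \tilde w_j=(w_j,-b_j),\qquad z_j=\tilde w_j\cdot\tilde x,\qquad h_j=\mathbf 1[z_j\ge0].$$
The target is
$$f(x)=T(h_1,\dots,h_k),\qquad T:\{0,1\}^k\to[0,1].$$
The unknown function $T$ stands for all upper layers. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

**Assumption 1 (Independence).** Each $w_j$ is at distance at least $1/\kappa$ from the span of the other weight vectors. The learner knows $\kappa\ge1$.

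For the analysis, add an orthonormal basis $w_{k+1},\dots,w_d$ of the orthogonal complement of the weights. These extra units have threshold zero and are ignored by $T$. Let $u_1,\dots,u_d$ be the dual basis, so that $w_i\cdot u_j=\delta_{ij}$ and $\|u_j\|\le\kappa$. Then $z_1,\dots,z_d$ are affine coordinates, with partial derivatives $\partial_j=u_j\cdot\nabla$. Derivatives of $f$ are tempered distributions, and $\langle F,\psi\rangle$ is the pairing with a Schwartz function.

**Visibility.** Let $\Delta_j(x)$ be the value of $T$ with bit $j$ set to 1 minus its value with bit $j$ set to 0. It does not depend on $z_j$, so
$$\partial_jf=\delta(z_j)\Delta_j,\qquad z_j\,\partial_jf=0.\tag{1}$$
The *visibility* of unit $j$ is
$$\beta_j=\langle\partial_jf,\gamma\rangle=\varphi(b_j)\,\mathbb E[\Delta_j\mid z_j=0].\tag{2}$$
Thus $|\beta_j|\le1/2$. Integration by parts gives $\beta_j=\mathbb E[f\,u_j\cdot x]$, and therefore
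$$g:=\mathbb E[f(x)\,x]=\sum_j\beta_jw_j.\tag{3}$$
For an intersection, $\beta_j$ is the Gaussian surface area of facet $j$.

**Objective.** We see independent examples $(x,y)$ with $y\in[0,1]$ and $\mathbb E[y\mid x]=f(x)$. Our first aim is to recover $\pm\tilde w_j$ whenever $|\beta_j|$ is not negligible.

A matrix $A\in\mathbb R^{d\times(d+1)}$ defines an affine vector field, and the derivative of $f$ along it is $D_Af=(A\tilde x)\cdot\nabla f$. By (1), the matrices $S_j=u_j\tilde w_j^{\top}$ satisfy $D_{S_j}f=0$. From examples we can test the equation $D_Af=0$ against low-degree polynomials. A polynomial that isolates one hyperplane by vanishing on the others has degree at least $k-1$. So we ask:

> *Can tests of constant degree tell whether a vector field preserves each of the $k$ hyperplanes?*

They can, because the symmetries themselves separate the hyperplanes. Put $\tilde w_0=(0,\dots,0,1)$ and $z_0=1$, and expand
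$$A^{\top}w_i=\sum_{j=0}^da_{ij}\tilde w_j,\qquad \lambda_i(A):=a_{ii}.\tag{4}$$
The field is tangent to hyperplane $i$ exactly when $a_{ij}=0$ for all $j\ne i$.

**Theorem 1 (Isolation Rule).** *Let $E_j=z_j\partial_j$ and $\Pi_i=E_i(E_i-1)/2$. For every $T$, every $A$ and all distinct $i,j\in[d]$,*
$$a_{ij}\,\partial_if=\partial_jE_j\Pi_i\,D_Af,\qquad a_{i0}\,\partial_if=\Big(1-\sum_{l\in[d]\setminus\{i\}}E_l\Big)\Pi_i\,D_Af.\tag{5}$$

The operators in (5) depend on the unknown weights, but the learner never applies them. What matters is that their order is bounded.

To state the quantitative form, define for a polynomial $p$
$$M(A,p)=\langle D_Af,p\gamma\rangle=\mathbb E\Big[f(x)\Big((p\,x-\nabla p)\cdot A\tilde x-p\sum_{a\le d}A_{aa}\Big)\Big].\tag{6}$$
Let $M$ be the linear map that sends $A$ to the vector of the numbers $M(A,p)$, over all monomials $p$ of degree at most 7. Its entries are combinations of moments of $f$ of degree at most 9.

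**Assumption 2 (Bounded Thresholds).** The learner knows a number $\Lambda\ge\max\{100,d,\kappa,|b_1|,\dots,|b_k|\}$.

This assumption is used only in Theorems 2 and 3.

**Theorem 2.** *Under Assumptions 1 and 2, $MS_j=0$ for every $j$. For every $A$ and every $i\in[d]$,*
$$|\beta_i|\,\big\|A^{\top}w_i-\lambda_i(A)\tilde w_i\big\|\le\Lambda^{14}\|MA\|.\tag{7}$$

So the visible units are approximate common eigenvectors of all approximate solutions of $MA=0$.

## 3 Analysis of the Algorithm

### 3.1 Recovering the first layer

The algorithm takes a visibility level $\tau\in(0,1)$ and an accuracy $0<\xi\le1/(5\kappa)$. Put $\theta=\xi\tau\Lambda^{-16}$ and $\eta=\theta\Lambda^{-17}$. Let $\pi:\mathbb R^{d+1}\to\mathbb R^d$ drop the last coordinate.

1. Estimate $M$ and $g$ by sample averages $\hat M$ and $\hat g$, using $y$ in place of $f(x)$.
2. Draw $\Gamma\in\mathbb R^{d\times(d+1)}$ with independent entries uniform on $[-\frac1{2\Lambda},\frac1{2\Lambda}]$. Viewing it as a vector, set $A=(I+\eta^{-2}\hat M^{\top}\hat M)^{-1}\Gamma$.
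3. For $B\in\mathbb R^{d\times(d+1)}$ define the linear maps
$$v(B)=B^{\top}\hat g,\qquad r_s(B)=A^{\top}\pi v(B)-s\,v(B).$$
For each multiple $s$ of $\theta$ in $[-\Lambda,\Lambda]$, maximize $\|\pi v(B)\|$, to within a factor of 2, over the ellipsoid
$$\|B\|^2+\eta^{-2}\|\hat MB\|^2+(2\theta)^{-2}\|r_s(B)\|^2\le1.\tag{8}$$
If the value found is at least $\tau/(8\Lambda^2)$, record $v(B)/\|\pi v(B)\|$.
4. Go through the recorded vectors. Keep a vector unless it is within $2\xi$, up to sign, of one already kept.

Each maximization is an approximate singular vector computation. Running times count arithmetic operations.

**Theorem 3 (First-Layer Recovery).** *Let Assumptions 1 and 2 hold, and let $T$ be arbitrary. Take $n=\lceil C\Lambda^{84}/(\xi\tau)^2\rceil$ examples, where $C$ is an absolute constant. The algorithm runs in time $\mathrm{poly}(\Lambda/(\xi\tau))$. With probability at least $0.98$, its output has the form $(\hat w_j)_{j\in V}$, where*
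$$\{j:|\beta_j|\ge\tau\}\subseteq V\subseteq[k],\qquad \min_{\pm}\|\hat w_j\pm\tilde w_j\|\le\xi\quad(j\in V).$$
*The same holds if the labels only satisfy $\mathbb E\,|\mathbb E[y\mid x]-f(x)|\le1/n$.*

All proofs are in the Appendix. We make three remarks.

**No gap is needed.** The visibilities may take every value between zero and a constant. The error in (7) is weighted by $\beta_i$, and so is the contribution of unit $i$ to $g$ in (3). Step 3 starts from $g$ for this reason: nearly invisible units then do not disturb the others.

**Label noise.** Flipping Boolean labels independently with probability $\nu<1/2$ replaces $T$ by $\nu+(1-2\nu)T$. This only multiplies each visibility by $1-2\nu$.

**Some condition on $T$ is needed.** The parity of the signs of $k\ge2$ coordinates has $\kappa=1$ and zero visibilities. Finding its units solves the sparse parity problem, which has superpolynomial statistical query complexity when $k\to\infty$ and $k\le d/2$ [7].

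### 3.2 Unate upper layers

Call $T$ *unate* if it is nondecreasing or nonincreasing in each bit. Examples are intersections, threshold gates, and networks of any depth with nonnegative upper weights and nondecreasing activations. For unate $T$, the units that the algorithm misses are not needed.

**Theorem 4 (Sufficient Features).** *Let Assumption 1 hold and let $T$ be unate. In time $\mathrm{poly}(d,\kappa,1/\varepsilon)$ one can find, with probability at least $0.98$, at most $k$ halfspace indicators $\hat h=(\hat h_j)$ such that $\mathbb E|f-F(\hat h)|\le\varepsilon$ for some function $F$.*

The theorem does not compute $F$, which may be a complicated function. We next treat two classes for which the whole network can be learned. In both, $y=f(x)$ and $\varepsilon\le1/2$.

### 3.3 Intersections of halfspaces

**Theorem 5 (Intersections).** *Let $K$ be an intersection of $k$ halfspaces satisfying Assumption 1, with arbitrary thresholds. In time $\mathrm{poly}(d,\kappa,1/\varepsilon)$ one can find, with probability at least $0.9$, an intersection $\hat K$ of at most $k$ halfspaces with $\gamma(K\triangle\hat K)\le\varepsilon$.*

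**No condition on the facets.** There is no margin assumption and no lower bound on facet areas.

**Confidence.** Repeating the algorithm $O(\log(1/\delta))$ times and validating on fresh examples raises the success probability to $1-\delta$.

### 3.4 Two-layer threshold networks

Let $\chi$ be the condition number of the Gram matrix $(w_i\cdot w_j)_{i,j\le k}$.

**Theorem 6 (Two-Layer Networks).** *Let $f=\mathbf 1[\sum_jc_jh_j\ge c_0]$, with arbitrary real $c_j$ and $b_j$. With probability at least $0.9$, one can find a two-layer threshold network with at most $k$ hidden units and error at most $\varepsilon$:*

*(a) in time $\mathrm{poly}(d,\kappa,1/\tau,1/\varepsilon)$, given that Assumption 1 holds and $|\beta_j|\ge\tau$ for all $j\in[k]$;*

*(b) in time $(d/\varepsilon)^{O(\chi)}$, given only an upper bound $\chi$ on the condition number.*

## 4 Checking Assumption 1

A small random perturbation of any $k\le d$ normals satisfies Assumption 1 with polynomial $\kappa$.

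**Theorem 7 (Smoothed Instances).** *Let $k\le d$ and $\sigma,\delta\in(0,1)$. Let $w_j^0$ be arbitrary vectors of norm at most one, and let $w_j$ be the normalization of $w_j^0+\sigma G_j$, with independent standard Gaussian vectors $G_j$. With probability at least $1-\delta$, Assumption 1 holds with $\kappa=6d^2/(\sigma\delta^{3/2})$. On this event, for all thresholds, the learner of Theorem 5 runs in time $\mathrm{poly}(d,1/\sigma,1/\delta,1/\varepsilon)$.*

For $k\le d/2$ independent uniformly random unit normals, standard singular value bounds [10] give $\chi=O(1)$ with probability $1-e^{-\Omega(d)}$. Theorem 6(b) is then polynomial for every choice of output weights and thresholds.

## 5 Conclusion and Future Work

We showed that moments of degree nine reveal the visible units of a linearly independent threshold layer, whatever is computed above it. This gives polynomial-time proper learners for well-conditioned and smoothed intersections of up to $d$ halfspaces, and for two-layer threshold networks of bounded condition number.

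The method does not apply to generic layers with $k>d$, because their units can no longer be rescaled separately. Other directions are to treat unknown input distributions, to make Theorem 6(b) polynomial in $\chi$, and to reduce the exponents.

## 6 Appendix: Proofs

### 6.1 Theorem 1

*Proof.* For every distribution $F$, all $i,l\in[d]$ and $0\le j\le d$, the product rule gives
$$E_l(z_jF)=z_j(E_l+\delta_{lj})F,\qquad E_l\partial_iF=\partial_i(E_l-\delta_{li})F.$$
Since $E_lf=0$ by (1),
$$E_l(z_j\partial_if)=(\delta_{lj}-\delta_{li})\,z_j\partial_if.\tag{9}$$

By (4), $A\tilde x=\sum_i(w_i\cdot A\tilde x)u_i=\sum_{i,j}a_{ij}z_ju_i$. The terms with $j=i$ annihilate $f$, so
$$D_Af=\sum_{i=1}^d\ \sum_{0\le j\le d,\ j\ne i}a_{ij}\,z_j\partial_if.$$
Fix $i$. By (9), each term of this sum is an eigenvector of $E_i$. The eigenvalue is $-1$ for the terms containing $\partial_if$, and is $0$ or $1$ for all other terms. The polynomial $t(t-1)/2$ equals 1 at $-1$ and vanishes at 0 and 1. Hence
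$$\Pi_iD_Af=\sum_{0\le j\le d,\ j\ne i}a_{ij}\,z_j\partial_if.\tag{10}$$

For $j\in[d]\setminus\{i\}$, applying (9) to (10) gives
$$E_j\Pi_iD_Af=a_{ij}z_j\partial_if.$$
Subtracting these terms from (10) proves the second identity in (5). The first follows from
$$\partial_j(z_j\partial_if)=\partial_if+E_j\partial_if=\partial_if.\qquad\square$$

### 6.2 Theorem 2

*Proof.* We have $D_{S_j}f=z_j\partial_jf=0$, so $MS_j=0$.

For a polynomial $p$, define
$$\partial_j^*p=(u_j\cdot x)p-u_j\cdot\nabla p,\qquad E_j^*p=\partial_j^*(z_jp),\qquad \Pi_i^*=E_i^*(E_i^*-1)/2.$$
Integration by parts gives $\langle\partial_jF,p\gamma\rangle=\langle F,(\partial_j^*p)\gamma\rangle$, and likewise for $E_j$ and $\Pi_i$.

Let $|p|_1$ be the sum of the absolute values of the coefficients of $p$. Multiplication by $z_j$ increases $|p|_1$ by a factor of at most $\sqrt d+|b_j|\le2\Lambda$. On polynomials of degree at most 6, $\partial_j^*$ increases it by a factor of at most $\kappa(\sqrt d+6)\le\Lambda^2$. As long as the resulting degree is at most 7, we therefore have these bounds:

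| Operator | Increase in degree | Factor in coefficient norm |
|---|---|---|
| $\partial_j^*$ | 1 | $\Lambda^2$ |
| $E_j^*$ | 2 | $2\Lambda^3$ |
| $\Pi_i^*$ | 4 | $3\Lambda^6$ |

Pair (5) with $\gamma$. This gives $a_{ij}\beta_i=M(A,p_{ij})$ for all $j\ne i$, where
$$p_{ij}=\Pi_i^*E_j^*\partial_j^*1\quad(j\ge1),\qquad p_{i0}=\Pi_i^*\Big(1-\sum_{l\in[d]\setminus\{i\}}E_l^*\Big)1.$$
These polynomials have degree at most 7, and $|p_{ij}|_1\le6\Lambda^{11}$. Thus $|a_{ij}\beta_i|\le6\Lambda^{11}\|MA\|$.

There are $d$ indices $j\ne i$ in (4), and $\|\tilde w_j\|\le2\Lambda$. The left side of (7) is therefore at most $12\Lambda^{13}\|MA\|\le\Lambda^{14}\|MA\|$. $\square$

### 6.3 Theorem 3

*Proof.* Pairing (4) with $(u_i,0)$ gives $\lambda_i(B)=w_i^{\top}B(u_i,0)$. Hence
$$|\lambda_i(B)|\le\Lambda\|B\|,\qquad \lambda_i(S_j)=\delta_{ij},\qquad \|S_j\|\le2\Lambda^2.\tag{11}$$
Call $B$ *admissible* if $\|B\|\le1$ and $\|\hat MB\|\le\eta$.

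**Estimation.** Together, $M$ and $g$ have at most $\Lambda^{10}$ entries. By (3) and (6), each is $\mathbb E[fq]$ for a polynomial $q$ with degree at most 9 and $|q|_1\le9$. So $\mathbb Eq^2\le C_0$ for an absolute constant $C_0$.

The sample average of $yq$ has variance at most $C_0/n$. Its squared bias is at most $C_0\,\mathbb E(\mathbb E[y\mid x]-f)^2\le C_0/n$, by Cauchy–Schwarz. For large $C$, Markov's inequality gives, with probability at least $0.99$,
$$\|\hat M-M\|,\ \|\hat g-g\|\ \le\ \xi\tau\Lambda^{-37}=\eta\Lambda^{-4}.\tag{12}$$
Assume (12) from now on.

**Separated eigenvalues.** Let $P=(I+\eta^{-2}\hat M^{\top}\hat M)^{-1}$. The singular value decomposition of $\hat M$ shows that $\|P\|_{\rm op}\le1$ and $\|\hat MP\|_{\rm op}\le\eta/2$. Since $\|\Gamma\|\le1$, the matrix $A=P\Gamma$ is admissible.

We have $I-P=\eta^{-2}P\hat M^{\top}\hat M$ and $MS_i=0$. So (11) and (12) give
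$$\|S_i-PS_i\|\le\frac{\|\hat MS_i\|}{2\eta}\le\Lambda^{-2}.$$
Fix $i\ne j$ and let $L=\lambda_i-\lambda_j$. By (11), $L(PS_i)\ge1-2/\Lambda\ge1/2$. The absolute values of the entries of $S_i$ sum to at most $4\Lambda^3$. So the linear form $\Gamma\mapsto L(P\Gamma)$ has a coefficient of magnitude at least $1/(8\Lambda^3)$.

Each entry of $\Gamma$ has density at most $\Lambda$, so $L(A)$ has density at most $8\Lambda^4$. A union bound over pairs shows that, except with probability $16\Lambda^{-2}<0.01$,
$$|\lambda_i(A)-\lambda_j(A)|>2\Lambda^{-8}\qquad\text{for all }i\ne j.\tag{13}$$
Assume (13) as well.

**Expansions.** An admissible $B$ has $\|MB\|\le2\eta$. For any real numbers $t_i$, Theorem 2 then gives
$$\Big\|B^{\top}\sum_it_i\beta_iw_i-\sum_it_i\beta_i\lambda_i(B)\tilde w_i\Big\|\le2\Lambda^{15}\eta\max_i|t_i|.\tag{14}$$
Taking $t_i=1$ and using (3) and (12), we get
$$\Big\|v(B)-\sum_i\beta_i\lambda_i(B)\tilde w_i\Big\|\le3\Lambda^{15}\eta\le\theta.\tag{15}$$
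Next apply (14) to the admissible matrix $A$, with $t_i=\lambda_i(B)$. For $|s|\le\Lambda$,
$$\Big\|r_s(B)-\sum_i\beta_i\lambda_i(B)\big(\lambda_i(A)-s\big)\tilde w_i\Big\|\le3\Lambda^{15}\eta(1+\Lambda)+2\Lambda^{16}\eta\le\theta.\tag{16}$$

**Every recorded vector is close to a unit.** Let $B$ satisfy (8). Then $B$ is admissible and $\|r_s(B)\|\le2\theta$. So the sum in (16) has norm at most $3\theta$. Pairing it with $(u_j,0)$ gives
$$|\beta_j\lambda_j(B)|\,|\lambda_j(A)-s|\le3\Lambda\theta\qquad\text{for every }j.$$
Let $i$ minimize $|\lambda_i(A)-s|$. By (13), every $j\ne i$ has $|\lambda_j(A)-s|>\Lambda^{-8}$, and hence $|\beta_j\lambda_j(B)|\le3\Lambda^9\theta$. With $t=\beta_i\lambda_i(B)$, (15) gives
$$\|v(B)-t\tilde w_i\|\le7\Lambda^{11}\theta=7\xi\tau\Lambda^{-5}=:\zeta.$$

Suppose a vector is recorded. Then $\|\pi v(B)\|\ge\tau/(8\Lambda^2)>\zeta$. So $t\ne0$, which implies $\beta_i\ne0$ and $i\le k$. Also $\|\pi v(B)\|$ is within $\zeta$ of $|t|$. Therefore
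$$\Big\|\frac{v(B)}{\|\pi v(B)\|}-\operatorname{sign}(t)\,\tilde w_i\Big\|\le\frac{(1+2\Lambda)\zeta}{\tau/(8\Lambda^2)}\le\frac{168\,\xi}{\Lambda^2}\le\xi.$$

**Every visible unit is recorded.** Let $|\beta_i|\ge\tau$. Since $|\lambda_i(A)|\le\Lambda$, some grid point $s$ is within $\theta$ of $\lambda_i(A)$. By (13), $i$ is the minimizing index for this $s$.

The matrix $B=S_i/(2\Lambda^2)$ is admissible, and (16) gives $\|r_s(B)\|\le2\theta$. So $B/\sqrt3$ satisfies (8). By (15), the maximum in Step 3 is at least
$$\frac1{\sqrt3}\Big(\frac\tau{2\Lambda^2}-\theta\Big)\ge\frac\tau{4\Lambda^2}.$$
Thus a vector is recorded at $s$, and by the previous step it is within $\xi$ of $\pm\tilde w_i$.

**Duplicates.** Up to sign, two estimates of the same unit are within $2\xi$ of each other. Estimates of different units are at distance at least $1/\kappa-2\xi>2\xi$. So Step 4 keeps exactly one vector per recorded unit.

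The grid has $O(\Lambda/\theta)$ points, and all matrices have size polynomial in $d$. This gives the running time. $\square$

### 6.4 Lemmas

The first lemma removes Assumption 2. To *freeze* a unit is to replace its bit by its more likely value. We write $h_V=(h_j)_{j\in V}$ and $z_V=(z_j)_{j\in V}$.

**Lemma 1 (From Weights to Bits).** *Let Assumption 1 hold and let $\tau,\omega\in(0,1)$. There is a network $f_1$, obtained from $f$ by freezing only units with $\varphi(b_j)<\tau$, with the following property. In time $\mathrm{poly}(d,\kappa,1/\tau,1/\omega)$, with probability at least $0.98$, one can find halfspace indicators $(\hat h_j)_{j\in V}$ such that:*

1. *$V$ consists of unfrozen units, and contains every unit whose visibility in $f_1$ has magnitude at least $\tau$.*
2. *After complementing some of the $\hat h_j$, we have $f=f_1$ and $\hat h_V=h_V$ outside a set of Gaussian measure at most $\omega$.*

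*Proof.* Put $\xi=\min\{(\omega/(3d))^2,1/(5\kappa)\}$ and $\Lambda=C'd\kappa/(\xi\tau)$, for a large absolute constant $C'$. Freeze the units with $|b_j|>\Lambda$. These have $\varphi(b_j)<\tau$.

The sample size in Theorem 3 is $n=O(\Lambda^{86})$. For large $C'$,
$$\Pr[f\ne f_1]\le de^{-\Lambda^2/2}\le1/n\le\sqrt\xi.$$
So Theorem 3 applies to $f_1$ with the labels of $f$. This proves the first claim.

Let $\hat h_j=\mathbf 1[\hat w_j\cdot\tilde x\ge0]$, with the sign chosen so that $\|\hat w_j-\tilde w_j\|\le\xi$. The density of $z_j$ is at most $1/2$, and $\mathbb E((\hat w_j-\tilde w_j)\cdot\tilde x)^2\le\xi^2$. Hence
$$\Pr[\hat h_j\ne h_j]\le\Pr\big[|z_j|\le\sqrt\xi\big]+\Pr\big[|(\hat w_j-\tilde w_j)\cdot\tilde x|>\sqrt\xi\big]\le2\sqrt\xi.$$
The exceptional set has measure at most $3d\sqrt\xi\le\omega$. $\square$

**Lemma 2 (Omitting Units).** *Let $T$ be unate, and partition the units into $V$ and $J$. Then*
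$$\mathbb E\,\big|f-\mathbb E[f\mid h_V]\big|\le2\sum_{j\in J}|\beta_j|.$$

*Proof.* We use two known facts.

- For bounded Lipschitz $F$ and independent $x,x'\sim\gamma$, we have $\mathbb E|F(x)-F(x')|\le\sqrt{\pi/2}\ \mathbb E\|\nabla F(x)\|$ [21].
- The Gaussian measure conditioned on a convex set $\Omega$ of positive measure is the image of $\gamma$ under a 1-Lipschitz map [9].

Write $F_\Omega$ for the conditional mean of $F$ on $\Omega$. For smooth, bounded, Lipschitz $F$, the two facts give
$$\int_\Omega|F-F_\Omega|\,d\gamma\le2\int_\Omega\|\nabla F\|\,d\gamma.\tag{17}$$

Let $\Omega$ be one of the convex cells determined by $h_V$. On $\Omega$, $f$ agrees with the network $f^\Omega$ in which the bits of $V$ are fixed to their values on $\Omega$. Its gradient is $\sum_{j\in J}w_j\,\delta(z_j)\Delta_j^\Omega$, where $\Delta_j^\Omega=\Delta_j$ on $\Omega$.

Apply (17) to the convolution of $f^\Omega$ with a Gaussian, and let its variance tend to zero. By linear independence, the boundary of $\Omega$ meets each hyperplane $\{z_j=0\}$, $j\in J$, in a set of surface measure zero. Dominated convergence therefore gives
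$$\int_\Omega|f-f_\Omega|\,d\gamma\le2\sum_{j\in J}\varphi(b_j)\,\mathbb E\big[|\Delta_j|\mathbf 1_\Omega\mid z_j=0\big].$$
Sum over the cells. Since $T$ is unate, $\Delta_j$ has constant sign, so $\varphi(b_j)\mathbb E[|\Delta_j|\mid z_j=0]=|\beta_j|$. $\square$

**Lemma 3 (Joint Occurrence).** *Let $V,J\subseteq[k]$ be disjoint. If the event $\mathcal A$ depends only on $z_V$ and the event $\mathcal B$ only on $z_J$, then*
$$\Pr[\mathcal A\cap\mathcal B]\ge(\Pr\mathcal A\cdot\Pr\mathcal B)^{\chi}.$$

*Proof.* If $\chi=1$, the events are independent. Otherwise put $\rho=1-1/\chi$. Reverse hypercontractivity [8, 20] states that for $\rho$-correlated standard Gaussian vectors $U,U'$ and nonnegative $F,G$,
$$\mathbb E[F(U)G(U')]\ge\|F\|_{1-\rho}\|G\|_{1-\rho}.$$
If $F$ and $G$ take values in $[0,1]$, the right side is at least $(\mathbb EF\cdot\mathbb EG)^\chi$.

Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of the Gram matrix. If $a\cdot z_V$ and $a'\cdot z_J$ have variance one, then
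$$\operatorname{Var}(a\cdot z_V-a'\cdot z_J)\ge\mu_{\min}(\|a\|^2+\|a'\|^2)\ge2\mu_{\min}/\mu_{\max}\ge2/\chi.$$
So their correlation is at most $\rho$.

Apply separate affine changes of variables to $z_V$ and $z_J$, and pad with independent coordinates. They become standard Gaussian vectors $U,U''$ whose coordinate pairs are independent, with correlations $\rho_i\in[0,\rho]$. We can realize $U''_i$ as $(\rho_i/\rho)U'_i$ plus independent Gaussian noise, where $U'$ is $\rho$-correlated with $U$. Now take $F=\mathbf 1_{\mathcal A}$ and $G=\Pr[\mathcal B\mid U']$. $\square$

### 6.5 Theorem 4

*Proof.* Apply Lemma 1 with $\tau=\varepsilon/(4d)$ and $\omega=\varepsilon/2$. Freezing preserves unateness. By Lemma 2, $F(h_V)=\mathbb E[f_1\mid h_V]$ is within $2d\tau=\varepsilon/2$ of $f_1$ in $L^1$. Replacing $f_1$ by $f$ and $h_V$ by $\hat h_V$ costs at most $\omega$. The complementations are absorbed into $F$. $\square$

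### 6.6 Theorem 5

*Proof.* We obtain error $2\varepsilon$, which suffices after rescaling. Estimate $\gamma(K)$ to within $\varepsilon/4$, with probability $0.99$. If the estimate is at most $5\varepsilon/4$, output any halfspace of measure at most $\varepsilon/2$.

Otherwise $\gamma(K)>\varepsilon$. Apply Lemma 1 with $\tau=\varepsilon/(8d)$ and $\omega=\varepsilon/100$. No unit is frozen at 0, since then $f_1\equiv0$ and $\gamma(K)\le\omega$. So $f_1$ is the indicator of an intersection $K_1\supseteq K$, and $\gamma(K_1\setminus K)\le\omega$.

Let $K_V\supseteq K_1$ be the intersection of the true halfspaces indexed by $V$. It is one of the cells determined by $h_V$. With $p=\gamma(K_1)/\gamma(K_V)$, its contribution to $\mathbb E|f_1-\mathbb E[f_1\mid h_V]|$ is
$$2p(1-p)\,\gamma(K_V)\ge\min\{\gamma(K_1),\ \gamma(K_V\setminus K_1)\}.$$
Lemma 2 bounds this by $2d\tau=\varepsilon/4$. Since $\gamma(K_1)>\varepsilon$, we get $\gamma(K_V\setminus K_1)\le\varepsilon/4$.

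It remains to orient the recovered halfspaces. Among $O(1/\varepsilon)$ fresh examples there is a positive one with probability $0.99$. Orient every halfspace to contain the first such example. All true bits equal 1 at this point, and it lies in the exceptional set of Lemma 1 with probability at most $\omega/\varepsilon=0.01$. Otherwise all orientations are correct.

The intersection $\hat K$ of the oriented halfspaces then satisfies $\gamma(\hat K\triangle K_V)\le\omega$. Hence $\gamma(\hat K\triangle K)\le\varepsilon/4+2\omega\le\varepsilon$. The failure probabilities sum to at most $0.05$. $\square$

### 6.7 Theorem 6

*Proof.* Take $m=O((d/\varepsilon)\log(2/\varepsilon))$ fresh examples. For any fixed list of at most $d$ features, with probability $0.99$ every threshold function of these features that is consistent with the examples has error at most $\varepsilon$ [6].

Put $\alpha=1/(500m)$ and apply Lemma 1 with $\omega=\alpha$. In each case we will show:

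> $(*)$ Some threshold function of $h_V$ differs from $f_1$ with probability at most $4\alpha$.

Given $(*)$, some threshold function of $\hat h_V$ differs from $f$ with probability at most $5\alpha=1/(100m)$, since complemented inputs can be absorbed into the weights. The $m$ examples are then linearly separable in the features $\hat h_V$ with probability $0.99$. Linear programming finds a consistent output gate, and the theorem follows.

**Case (a).** By (2), $\varphi(b_j)\ge\tau$ for all $j$, so no unit is frozen. Thus $f_1=f$ and $V=[k]$, and $(*)$ is immediate.

**Case (b).** The Gram matrix has unit diagonal, so its least eigenvalue is at least $1/\chi$. Hence Assumption 1 holds with $\kappa=\sqrt\chi$. Take $\tau=\alpha^{2\chi}/(3d)$. The running time is then $(d/\varepsilon)^{O(\chi)}$.

Let $J$ be the set of unfrozen units outside $V$. Write $f_1=\mathbf 1[X+Y\ge0]$, where $X$ is an affine function of $h_V$ and $Y=\sum_{j\in J}c_jh_j$. Let $f^\circ$ be the more likely value of $f_1$ given $h_V$. A threshold gate is unate, and $\min\{p,1-p\}\le2p(1-p)$. So Lemma 2 gives
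$$\Pr[f_1\ne f^\circ]\le2d\tau<\alpha^{2\chi}.\tag{18}$$

Choose quantiles $y_-\le y_+$ of $Y$ with
$$\Pr[Y\le y_-]\ge\alpha,\qquad \Pr[Y\ge y_+]\ge\alpha,\qquad \Pr[Y\notin[y_-,y_+]]\le2\alpha.$$
Let $R$ be the event $X+y_-<0\le X+y_+$. Both $R$ and $f^\circ$ depend only on $z_V$.

On $R\cap\{f^\circ=1\}\cap\{Y\le y_-\}$ we have $f_1=0\ne f^\circ$. If $R\cap\{f^\circ=1\}$ had probability at least $\alpha$, Lemma 3 would contradict (18). The same argument applies to $R\cap\{f^\circ=0\}$ and the event $\{Y\ge y_+\}$. Hence $\Pr R<2\alpha$.

Outside $R$, whenever $Y\in[y_-,y_+]$, we have $f_1=\mathbf 1[X+y_-\ge0]$. This proves $(*)$. $\square$

### 6.8 Theorem 7

*Proof.* Fix $j$ and condition on the other perturbed vectors. Since $k\le d$, some unit vector is orthogonal to all of them. The component of $w_j^0+\sigma G_j$ along it is Gaussian with variance $\sigma^2$. It has magnitude at most $\sigma\delta/(2d)$ with probability at most $\delta/(2d)$. So, with probability at least $1-\delta/2$, every perturbed vector is at distance at least $\sigma\delta/(2d)$ from the span of the others.

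By Markov's inequality, $\sum_j\|G_j\|^2\le2d^2/\delta$ with probability at least $1-\delta/2$. Every perturbed vector then has norm at most $3d/\sqrt\delta$. After normalization, all the distances are at least $\sigma\delta^{3/2}/(6d^2)$. The running time follows from Theorem 5. $\square$
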